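# Bilevel Optimization with Recycled Nyström Hypergradients: Optimal Complexity under Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakash et al. solve non-convex strongly-convex bilevel optimization (BLO) problems by replacing the inner Hessian with a freshly sampled Nyström approximation at every step. Their guarantee carries an irreducible error term and uses $O(\kappa^4/\epsilon)$ inner gradients, where $\kappa$ is the inner condition number. The best total oracle complexity in the literature is $\tilde O(\kappa^{7/2}/\epsilon)$. We instead use the Nyström approximation as a preconditioner, which is repaired from one step to the next. The resulting algorithm is deterministic and has no error floor. Under the same assumptions, it needs $O(\kappa^3/\epsilon+m^{1/3}\kappa^{8/3}\epsilon^{-5/6})$ oracle calls in inner dimension $m$, and never more than $O(\kappa^{7/2}/\epsilon)$. If the inner Hessian has at most $r(L/\theta)^p$ eigenvalues above each level $\theta\ge2\mu$, where $p>1$, we prove that the deterministic complexity of BLO is
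$$\Theta\Big(\frac{\kappa^3}{\epsilon}\min\Big\{\sqrt\kappa,\ 1+\big(r\kappa^{p-1}\sqrt\epsilon\big)^{1/(2p+3)}\Big\}\Big),$$
and that our algorithm attains it. The formula also holds for $p=1$, up to a logarithmic factor.

## 1 Introduction

In bilevel optimization, an *outer* objective is evaluated at the solution of an *inner* problem. Given $f,g:\mathbb R^d\times\mathbb R^m\to\mathbb R$, the task is
$$\min_{x\in\mathbb R^d}\Phi(x)\doteq f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{1}$$
We assume that $g$ is $L$-smooth and $\mu$-strongly convex in $y$, write $\kappa=L/\mu$, and seek $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$.

Descent along the *hypergradient* $\nabla\Phi$ finds such a point in $O(\kappa^3/\epsilon)$ steps. Each step requires an inner solution and an inverse Hessian vector product (IHVP). Accelerated solvers spend about $\sqrt\kappa$ gradients or Hessian vector products (HVPs) on each.

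Prakash et al. [1] compute the IHVP from a Nyström approximation, following Hataya and Yamada [6]. Their main theorem bounds the average squared hypergradient, with high probability, by a vanishing term plus the Nyström error. To reach accuracy $\epsilon$, it samples on the order of $m\epsilon^{-4}$ Hessian columns per step. This leaves open whether low-rank structure lowers the total cost of BLO, and by how much.

### 1.1 Contributions

We propose *BLO with Recycled Nyström Hypergradients* (BLO-RN). It relies on the fact that one outer step changes the inner Hessian by only $O(\mu\sqrt\epsilon/\kappa)$, so curvature learned once stays useful for many steps. The table compares orders of complexity under the assumptions of [1].

| Method | Inner gradients | HVPs |
|---|---|---|
| Prakash et al. [1] | $\kappa^4/\epsilon$ | $\tilde O(m\kappa^3/\epsilon^5)$ sampled columns |
| Ji et al. [3] | $\kappa^4/\epsilon$ | $\kappa^{7/2}/\epsilon$ |
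| Dong et al. [4] | $\kappa^3/\epsilon$ | $\kappa^{7/2}\log\kappa/\epsilon$ |
| Chen et al. [5] | $\tilde O(\kappa^{7/2}/\epsilon)$ | none |
| **BLO-RN** | $\kappa^3/\epsilon$ | $\min\{\kappa^{7/2}/\epsilon,\ \kappa^3/\epsilon+m^{1/3}\kappa^{8/3}\epsilon^{-5/6}\}$ |

In the last row, $m$ may be replaced by the number of eigenvalues above $2\mu$. Theorem 4.8 covers arbitrary spectra.

We also prove a lower bound for all deterministic algorithms (Theorem 5.1). It matches BLO-RN under power-law spectral decay with any exponent $p>1$, and matches it up to a logarithm for $p=1$. For every $p\ge0$, it identifies when the total cost $O(\kappa^3/\epsilon)$ is attainable. The best lower bound in the literature is $\Omega(\kappa^{5/2}/\epsilon)$ [5], which does not account for the spectrum.

**Related Work on Reusing Curvature.** The analysis of non-convex strongly-convex BLO began with Ghadimi and Wang [2], and Ji et al. [3] added warm starts. We take from Dong et al. [4] the idea of updating the inner variable by an inexact Newton step with the same Hessian as the IHVP. Ehrhardt et al. [9] and Yang et al. [10] carry Krylov subspaces across outer steps. Lazy Hessians [11] were applied to BLO in [12], under stronger smoothness assumptions than ours. Spectral decay has been exploited in single-level optimization [13, 14].

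The ingredients of our linear solver are known. Nyström preconditioning is studied in [7], and preconditioners built from Ritz vectors in [8]. Removing outliers with a polynomial is classical [15]. Determinant potentials appear in [16, 17], and rescaling an approximation to follow a moving Hessian appears in [18]. What we add is an amortized bound for a drifting matrix (Lemma 4.6).

Our lower bound uses zero-chains and resisting rotations [19], quadratic chains nested in a non-convex chain [20, 21], and the amplification $y^*\approx\kappa x$ of [5]. Its new elements are a multiscale hard function and convex gates that keep most of the nested chains spectrally small.

## 2 Mathematical Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and higher derivatives. For symmetric $H$, let $\mathcal N(H,\theta)$ be the number of eigenvalues larger than $\theta$. We set $H(x)=\nabla^2_{yy}g(x,y^*(x))$. Logarithms are natural.

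**Concepts.** An instance includes starting points $x_0$ and $y_{\rm in}$, and a bound $\Delta\ge\Phi(x_0)-\inf\Phi$. Arithmetic is exact.

**Definition 2.1.** A point $x$ is *$\epsilon$-stationary* iff $\|\nabla\Phi(x)\|^2\le\epsilon$.

**Definition 2.2.** An *oracle call* at $(x,y,v)$ returns $f$, $g$, $\nabla f$, $\nabla g$, the HVP $\nabla^2_{yy}g\,v$, and the Jacobian vector product $\nabla^2_{xy}g\,v$, all evaluated at $(x,y)$.

## 3 BLO with Recycled Nyström Hypergradients

**Implicit Function Theorem.** Define
$$v(x,y)=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad \mathcal G(x,y)=\nabla_xf-\nabla^2_{xy}g\;v(x,y).$$
The implicit function theorem gives $\nabla\Phi(x)=\mathcal G(x,y^*(x))$.

**Approximating the hypergradient.** We track $y^*$ and $v$ by residual correction. Each outer step then requires two linear solves, each to constant relative accuracy. For a preconditioner $P\succeq\lambda I$, we measure residuals in the norm
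$$|b|_P=(\lambda\, b^\top P^{-1}b)^{1/2}.$$

**The Nyström Method.** For $R\succeq0$ and $U^\top RU\succ0$, the Nyström approximation of $R$ along $U$ is
$$R\langle U\rangle=RU(U^\top RU)^{-1}U^\top R.$$
It satisfies $0\preceq R\langle U\rangle\preceq R$ and $R\langle U\rangle U=RU$. We apply it to the part of the Hessian that $P$ has not captured. The directions $U$ come from the solver's own Krylov space, so the update costs no further HVPs.

> **Algorithm 1: Solve$(H,b)$.** The parameters are $\lambda,q,\gamma$. The state $P$ starts at $\lambda I$ and persists between calls.
>
> 1. For $j=0,1,\dots$, let $u$ minimize $|b-Hu|_P$ over $\mathcal K_j=\operatorname{span}\{(P^{-1}H)^iP^{-1}b:0\le i<j\}$. Stop at the first $j$ with $|b-Hu|_P\le|b|_P/8$.
> 2. Let the columns of $U$ be the generalized eigenvectors of the forms $(H,P)$ restricted to $\mathcal K_j$ whose eigenvalues exceed $27$. Set $P\leftarrow P+(H+2\lambda I-P)\langle U\rangle$.
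> 3. If $\operatorname{rank}(P-\lambda I)>2q$, reset all but the $q$ largest eigenvalues of $P$ to $\lambda$.
> 4. Set $P\leftarrow(1-\gamma)P+\gamma\lambda I$, and return $u$.

Step 1 costs $j$ HVPs. The outer algorithm uses two copies of this solver, and the constants
$$\ell=L+\frac{\rho M}{\mu},\qquad\delta=\frac{\sqrt\epsilon}{120\kappa\ell},\qquad\gamma=\frac{5\rho\delta}{\lambda},\qquad\vartheta=\frac{\rho\sqrt\epsilon}{L\ell}\le\frac{\sqrt\epsilon}{\kappa M},$$
where $\rho$ and $M$ are defined in Section 4.

> **Algorithm 2: BLO-RN.** Write $H_k=\nabla^2_{yy}g(x_k,y_k)$, $a_k=\nabla_yg(x_k,y_k)$, and $b_k=H_kv_k-\nabla_yf(x_k,y_k)$.
>
> Use accelerated gradient descent to find $y_0$ with $\|a_0\|\le2\mu\delta$, and then $v_0$ with $\|b_0\|\le10\ell\delta$. For $k=0,1,\dots$:
>
> 1. Set $G_k=\nabla_xf(x_k,y_k)-\nabla^2_{xy}g(x_k,y_k)v_k$. If $\|G_k\|\le\frac34\sqrt\epsilon$, return $(x_k,y_k)$.
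> 2. Set $y_{k+1}=y_k-\text{Solve}_1(H_k,a_k)$ and $v_{k+1}=v_k-\text{Solve}_2(H_k,b_k)$.
> 3. Set $x_{k+1}=x_k-(\delta/\kappa)\,G_k/\|G_k\|$.

## 4 Convergence of BLO-RN

The first four assumptions are those of [1].

**Assumption 4.1 (Strong convexity).** $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

**Assumption 4.2 (Lipschitz gradients).** $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $(x,y)$.

**Assumption 4.3 (Lipschitz Hessians).** $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $\rho$-Lipschitz in $(x,y)$.

**Assumption 4.4.** $\|\nabla_yf\|\le M$ everywhere.

The fifth describes the spectrum of the matrix that the hypergradient inverts.

**Assumption 4.5 ($(p,r)$-decay).** $\mathcal N(H(x),\theta)\le r(L/\theta)^p$ for all $x$ and all $\theta\ge2\mu$.

Every instance has $(0,m)$-decay, and $p=0$ describes Hessians with at most $r$ outlying eigenvalues. The bound $\operatorname{tr}(H(x)-\mu I)\le rL/2$ implies $(1,r)$-decay. The bound $\|H(x)-\mu I\|_F^2\le rL^2/4$ implies $(2,r)$-decay.

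Our first result bounds the cost of solving a slowly drifting sequence of linear systems. All proofs are in Appendix A.

**Lemma 4.6 (Recycling).** *Let $\lambda\ge\mu$ and $0\le\gamma\le1/4$. Call Algorithm 1 on $H_0,\dots,H_{T-1}$ with arbitrary right-hand sides, where $\mu I\preceq H_k\preceq LI$ and $\|H_k-H_{k-1}\|\le\gamma\lambda$. Let $|\cdot|_k$ be the norm given by the state before call $k$.*

*(a) For all $b$, $\ \frac\mu2\|H_k^{-1}b\|\le|b|_k\le\|b\|$.*

*(b) If $\mathcal N(H_k,\lambda)\le q$, then $|b|_{k+1}\le2|b|_k$ for all $b$.*

*(c) If $\mathcal N(H_k,\lambda)\le q$ for all $k$, the calls use at most $14T\sqrt{\lambda/\mu}+2q\gamma T+q\log\kappa$ HVPs in total, and store $O(q+\sqrt{\lambda/\mu})$ vectors.*

The next lemma shows that constant relative accuracy keeps both tracked variables accurate. Each residual is measured in the norm of its own solver.

**Lemma 4.7 (Warm Starts).** *Suppose that Assumptions 4.1–4.4 hold and $\vartheta\le1$. Let $\lambda\ge2\mu$ and an integer $q\ge0$ satisfy $\mathcal N(H(x),\lambda/2)\le q$ for all $x$. Then the matrices $H_k$ of Algorithm 2 satisfy all hypotheses of Lemma 4.6, and*
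$$|a_k|_k\le2\mu\delta,\qquad|b_k|_k\le10\ell\delta,\qquad\|y_k-y^*(x_k)\|\le5\delta.$$

**Theorem 4.8 (Convergence).** *Under the hypotheses of Lemma 4.7, Algorithm 2 returns $(x,y)$ with $\|\nabla\Phi(x)\|^2\le\epsilon$ and $\|y-y^*(x)\|\le5\delta$ within*
$$N=1+250\kappa^2\ell\Delta/\epsilon$$
*iterations. Each iteration uses one gradient of $f$, at most one gradient of $g$, and one Jacobian vector product. The iterations together use at most*
$$N\Big(29\sqrt{\lambda/\mu}+\frac{q\vartheta\mu}{6\lambda}\Big)+2q\log\kappa\tag{2}$$
*HVPs. Initialization takes $O\big(\sqrt\kappa\log(2\kappa+(\ell\|y_{\rm in}-y^*(x_0)\|+M)/\sqrt\epsilon)\big)$ oracle calls.*

As in [1], we now treat $L,\rho,M,\Delta>0$ as fixed. Hidden constants, and the meaning of "large $\kappa$", may depend on these four numbers and on $p$, and on nothing else. We consider $\epsilon\in(0,1]$ and $\|y_{\rm in}-y^*(x_0)\|\le1$, and define
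$$Z\doteq r\,\kappa^{p-1}\sqrt\epsilon.$$

**Corollary 4.9.** *Under Assumptions 4.1–4.5 with $p,r\ge0$ and large $\kappa$, a suitable choice of $(\lambda,q)$ gives a total of*
$$O\Big(\frac{\kappa^3}{\epsilon}\min\big\{\sqrt\kappa,\ 1+Z^{1/(2p+3)}\big\}\Big)$$
*oracle calls.*

Taking $(p,r)=(0,m)$ gives the bound in the table. Taking $p=1$ and $r=O(1)$ gives $O(\kappa^3/\epsilon)$ in every dimension. For example, the Hessian $\mu I+\mathbb E[\phi\phi^\top]$ of a ridge-regularized linear critic with $\|\phi\|^2\le L/2$ has $(1,1)$-decay.

## 5 Optimality of BLO-RN

Let $\mathcal T_{p,r}(\kappa,\epsilon)$ be the least number of oracle calls with which some deterministic algorithm finds an $\epsilon$-stationary point of every instance covered by Corollary 4.9, in all finite dimensions.

**Theorem 5.1 (Lower Bound).** *For large $\kappa$, all $\epsilon\in(0,1]$, and all $r\ge0$,*
$$\mathcal T_{p,r}(\kappa,\epsilon)=\Omega\Big(\frac{\kappa^3}{\epsilon}\min\{\sqrt\kappa,\ 1+Y\}\Big),\qquad Y=\begin{cases}Z^{1/(2p+3)},&p>1,\\[2pt] Z^{1/5}\log^{-6/5}(2+Z),&0\le p\le1.\end{cases}$$

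BLO-RN is therefore optimal up to a constant for every $p>1$, and up to a factor $O(\log^{6/5}(2+Z))$ for $p=1$. For instance,
$$\mathcal T_{2,1}(\kappa,\epsilon)=\Theta\big(\kappa^3/\epsilon+\kappa^{22/7}\epsilon^{-13/14}\big).$$

For every $p\ge0$, as $\kappa\to\infty$, the complexity is $O(\kappa^3/\epsilon)$ if and only if $Z$ stays bounded. In particular, a constant number of oracle calls per outer step can accommodate order $\kappa/\sqrt\epsilon$ outlying eigenvalues, and no more.

## 6 Conclusion

Recycling a Nyström preconditioner removes the error floor, the failure probability, and the $\epsilon^{-4}$ sample size from the guarantee of [1]. Under power-law spectral decay with $p>1$, it attains the optimal deterministic complexity.

Two questions remain open. For $p<1$, our bounds place the exponent of $Z$ between $1/5$ and $1/(2p+3)$ but do not determine it. Our lower bound also does not cover randomized algorithms.

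## A Omitted Proofs

### A.1 Sketches

For the upper bound, a long Krylov solve must expose many directions in which the preconditioner is too small. Repairing each one lowers a determinant potential by a constant, and the drift of the Hessian raises this potential only slowly.

For the lower bound, we build a hard function on a binary tree, with one length scale per level. This lets us place it inside an inner objective with a Lipschitz Hessian. Between sibling leaves we insert a chain that takes $n$ oracle calls to cross. Gates make a chain stiff only when the inner solution is near that part of the tree, which produces the required spectral decay.

### A.2 Convergence Proofs

#### A.2.1 Supporting Lemmas

**Proof of Lemma 4.6.** Write $H=H_k$, $A=H+2\lambda I$, and $A^+=H_{k+1}+2\lambda I$.

*(a)* We claim that $\lambda I\preceq P\preceq A$ throughout call $k$. This holds initially, and Steps 2 and 3 preserve it. After Step 4,
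$$\lambda I\preceq P\preceq A-\gamma(A-\lambda I)\preceq A-\gamma\lambda I\preceq A^+,$$
which proves the claim. Hence $|b|_k\le\|b\|$ and $P\preceq(3\lambda/\mu)H$. It follows that
$$\|H^{-1}b\|^2\le\mu^{-1}b^\top H^{-1}b\le3|b|_k^2/\mu^2.$$

*(b)* Step 2 increases $P$. The eigenvalues reset in Step 3 are at most $3\lambda$, because $P\preceq A$ and $\mathcal N(A,3\lambda)\le q$. So Step 3 shrinks $P$ by a factor of at most $3$, and Step 4 by a factor of at most $4/3$. The new state is at least a quarter of the old one.

*(c) Length of one call.* Suppose that Step 1 stops at $j\ge1$ and that $U$ has $e$ columns. Put $\tilde H=P^{-1/2}HP^{-1/2}$ and $\tilde b=P^{-1/2}b$. Let $\hat H$ be the compression of $\tilde H$ to $P^{1/2}\mathcal K_j$. Its eigenvalues are at least $\mu/(3\lambda)$, and exactly $e$ of them, say $\theta_1,\dots,\theta_e$, exceed $27$.

The relative residual at step $j-1$ is the minimum of $\|\pi(\tilde H)\tilde b\|/\|\tilde b\|$ over polynomials with $\pi(0)=1$ and degree at most $j-1$. For these polynomials, $\pi(\tilde H)\tilde b=\pi(\hat H)\tilde b$.

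The Chebyshev polynomial of degree $n$ for an interval $[a,a']\subset(0,\infty)$, normalized to equal $1$ at $0$, is bounded on that interval by $2\exp(-2n\sqrt{a/a'})$. On $[\mu/(3\lambda),27]$, with $n=\lceil12.5\sqrt{\lambda/\mu}\rceil$, this bound is at most $1/8$. Multiplying by $\prod_{i\le e}(1-\theta/\theta_i)$ gives a polynomial of degree $n+e$ that is bounded by $1/8$ on the spectrum of $\hat H$. The stopping test failed at step $j-1$, so
$$j\le e+n\le e+14\sqrt{\lambda/\mu}.\tag{3}$$
Since $P\succeq\lambda I$, we have $e\le q$. Together with Step 3, this gives the storage bound.

*Total number of columns.* Let $\Xi(A,P)=\sum_i\max\{0,\log(\theta_i'/3)\}$, where the $\theta_i'$ are the eigenvalues of $P^{-1}A$. At most $q$ terms are nonzero. By interlacing, every matrix $V$ with $i$ independent columns satisfies
$$\log\frac{\det V^\top AV}{3^i\det V^\top PV}\le\Xi(A,P).\tag{4}$$
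Equality holds when $V$ consists of the eigenvectors with eigenvalues above $3$.

Let $P'$ be the result of Step 2, and let $V$ be this maximizer for $(A,P')$. Since $P'U=AU$, the columns of $U$ are eigenvectors of $(P')^{-1}A$ with eigenvalue $1$. Therefore $U^\top AV=0$. For $W=[U\ V]$ we obtain
$$\det W^\top AW=\det U^\top AU\cdot\det V^\top AV,\qquad\det W^\top PW\le\det U^\top PU\cdot\det V^\top P'V,$$
using Fischer's inequality and $P\preceq P'$. Since $U^\top AU\succeq27U^\top PU$, applying (4) to $W$ gives
$$\Xi(A,P')\le\Xi(A,P)-e\log9.$$

Step 3 raises $\Xi$ by at most $q\log3$, and more than $q$ new columns precede each of its executions. Since $A^+\preceq(1+\gamma/2)A$, Step 4 and the change of matrix together raise $\Xi$ by at most
$$q\log\frac{1+\gamma/2}{1-\gamma}\le2q\gamma.$$
Initially $\Xi\le q\log\kappa$, and $\Xi$ is never negative. The total number $E$ of columns thus satisfies
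$$E\log9\le q\log\kappa+E\log3+2q\gamma T.$$
So $E\le q\log\kappa+2q\gamma T$. Summing (3) completes the proof. ∎

**Proof of Lemma 4.7.** We have $\rho\delta=\mu\vartheta/120\le\mu/120$, so $\gamma\le1/48$. We prove the two residual bounds and the drift bound $\|H_k-H_{k-1}\|\le\gamma\lambda$ by induction. Initialization gives the case $k=0$. Assume these bounds up to index $k$, so that Lemma 4.6(a) applies.

The Newton point $\bar y=y_k-H_k^{-1}a_k$ is within $4\delta$ of $y_k$. By Assumption 4.3, $\|\nabla_yg(x_k,\bar y)\|\le8\rho\delta^2\le\mu\delta$. Strong convexity then gives $\|y_k-y^*(x_k)\|\le5\delta$. Hence $\|H_k-H(x_k)\|\le5\rho\delta\le\lambda/2$, so $\mathcal N(H_k,\lambda)\le q$ and Lemma 4.6(b) applies.

Let $u=y_k-y_{k+1}$. The stopping test gives $|a_k-H_ku|_k\le\mu\delta/4$, so $\|u\|\le4.5\delta$. The pair $(x_k,y_k)$ therefore moves by at most $5\delta$, and $\|H_{k+1}-H_k\|\le5\rho\delta=\gamma\lambda$. Moreover,
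$$|a_{k+1}|_{k+1}\le2|a_k-H_ku|_k+\frac\rho2\|u\|^2+L\frac\delta\kappa\le2\mu\delta.$$

Similarly, $|H_kv_{k+1}-\nabla_yf(x_k,y_k)|_k\le1.25\ell\delta$. Thus $\|v_{k+1}\|\le(M+2.5\ell\delta)/\mu$, and
$$|b_{k+1}|_{k+1}\le2.5\ell\delta+5\delta(L+\rho\|v_{k+1}\|)\le2.5\ell\delta+6\ell\delta\le10\ell\delta.\qquad∎$$

#### A.2.2 Main Result

**Proof of Theorem 4.8.** The map $v(\cdot,\cdot)$ is bounded by $M/\mu$. Subtracting its defining equations at two points shows that it is $(\ell/\mu)$-Lipschitz. So $\mathcal G$ is Lipschitz with constant $\ell+L\ell/\mu\le2\kappa\ell$. Since $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi$ is $4\kappa^2\ell$-Lipschitz. By Lemmas 4.6(a) and 4.7,
$$\|G_k-\nabla\Phi(x_k)\|\le L\|H_k^{-1}b_k\|+2\kappa\ell\cdot5\delta\le30\kappa\ell\delta=\sqrt\epsilon/4.$$
The returned point is therefore $\epsilon$-stationary. At any iteration that does not return,
$$\Phi(x_k)-\Phi(x_{k+1})\ge\frac\delta\kappa\cdot\frac{\sqrt\epsilon}2-2\ell\delta^2\ge\frac{\epsilon}{250\kappa^2\ell}.$$
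This proves the iteration bound. Each iteration spends one HVP on $b_k$. Adding Lemma 4.6(c) for both solvers, with $\gamma=\vartheta\mu/(24\lambda)$, gives (2).

On an $L$-smooth, $\mu$-strongly convex function, $j$ steps of accelerated gradient descent multiply the distance to the minimizer by at most $\sqrt{1+\kappa}\,e^{-j/(2\sqrt\kappa)}$ [22]. Apply this to $g(x_0,\cdot)$ from $y_{\rm in}$, and to $\frac12v^\top H_0v-v^\top\nabla_yf(x_0,y_0)$ from $0$. The initialization bound follows. ∎

**Proof of Corollary 4.9.** Here $N\asymp\kappa^3/\epsilon$ and $\vartheta\asymp\sqrt\epsilon/\kappa$, and initialization costs $O(N)$. Put $s=\max\{1,Z^{2/(2p+3)}\}$.

If $s>\kappa$, choose $\lambda=2L$ and $q=0$. Then (2) is $O(N\sqrt\kappa)$.

Otherwise choose $\lambda=4s\mu$ and $q=\lfloor r(\kappa/(2s))^p\rfloor$. The bracket in (2) is $O(\sqrt s+Zs^{-p-1})=O(\sqrt s)$. The last term of (2) is absorbed, because $N\vartheta\mu/\lambda=\Omega(\kappa)$. ∎

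### A.3 Lower Bound Proofs

Symbols introduced in this section are local to it, and $C$ denotes absolute constants. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty]$. Define
$$\alpha(\xi)=\chi(2-\xi),\qquad\beta(\xi)=\chi(\xi-5),\qquad\varphi_{a,b}(\xi)=\int_{-\infty}^\xi\chi(\zeta-a+1)\chi(b+1-\zeta)\,d\zeta.$$
The slope of $\varphi_{a,b}$ lies in $[0,1]$. It is $1$ on $[a,b]$ and $0$ outside $(a-1,b+1)$.

Take $\eta>0$ and integers $1\le k_0\le K$ with
$$\eta(K+1)^5\le c_0,\tag{5}$$
where $c_0$ is a sufficiently small absolute constant. Put
$$\omega_k=(1+|k|)^{-2},\qquad\sigma_k=\eta2^k(\omega_k+\omega_{k-k_0}).$$
Since $\omega_{k\pm j}\ge\omega_k\omega_j$, we have $\sigma_{k+1}\le8\sigma_k$ and $\sigma_{k+j}\ge2^j\omega_j\sigma_k$ for $j\ge0$. Since $\sum_{j\ge0}2^{-j}(1+j)^2=12$,
$$\sum_{k'\le k}\sigma_{k'}\le12\sigma_k,\qquad\sum_{k'\ge k}\sigma_{k'}^{-1}\le12\sigma_k^{-1}.\tag{6}$$

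#### A.3.1 Supporting Lemmas

**The tree function.** Take a complete binary tree with leaves at level $0$ and root $o$ at level $K$. Node $i$ has level $|i|$, left child $i0$, right child $i1$, and a variable $u_i$. Write $\xi_i=u_i/\sigma_{|i|}$, and let $u_{\le k}$ collect the variables of levels at most $k$.

Let $V_{-1}=0$ and $V_k=2V_{k-1}+415\sigma_k$. Because $\omega$ is summable, $V_k\le C\eta2^k$. For $|i|=k$, define
$$\psi_i=\sigma_k\big(b_i\,\varphi_{-400,6}(\xi_i)+\varphi_{1,6}(\xi_i)\big)+2V_{k-1}(1-\alpha(\xi_i)).$$
Here $b_i=\beta(\xi_{i1})$ at internal nodes, $b_i=1$ at left leaves, and $b_i=\alpha(2\|u_{\le0}\|)$ at right leaves. Set $R_i=\psi_i$ at leaves, and otherwise
$$R_i=\psi_i+\alpha(\xi_i)\big(R_{i0}+\beta(\xi_{i0})R_{i1}\big).$$
By induction, $0\le R_i\le V_{|i|}$. Finally, let
$$\Pi_k=\sigma_k\varphi_{400,3200}(\|u_{\le k}\|/\sigma_k)\ \ (k<K),\qquad\Pi_K=\sigma_K\varphi_{400,\infty}(\|u\|/\sigma_K),\qquad h=\sum_{k=0}^K\Pi_k-R_o.$$

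Let $\mathrm{Anc}(i)$ be the set of proper ancestors of $i$. Let $\mathrm{Left}(i)$ be the set of left siblings of $i$ and of its ancestors. Define
$$a_i=\prod_{j\in\mathrm{Anc}(i)}\alpha(\xi_j)\prod_{j\in\mathrm{Left}(i)}\beta(\xi_j),\qquad A_i=\prod_{j\in\mathrm{Anc}(i)\cup\{i\}}\alpha(\xi_j-1)\prod_{j\in\mathrm{Left}(i)}\beta(\xi_j+1).$$
Unrolling the recursion gives $R_o=\sum_ia_i\psi_i$. Hence $h=\Pi_K+\sum_{k=0}^Kh_k$, where
$$h_k=\Pi_k-\sum_{|i|=k}a_i\psi_i\ \ (k<K),\qquad h_K=-\psi_o.$$

Call $i$ *live* at $u$ if $\xi_j\le2$ on $\mathrm{Anc}(i)$ and $\xi_j\ge5$ on $\mathrm{Left}(i)$. If $i$ is not live, then $a_i$ vanishes near $u$. We use two facts.

- **(F1)** Near any $u$, all but at most one of the $A_i$ of each level vanish. Indeed, let two nodes of one level have lowest common ancestor $j$. They carry the factors $\alpha(\xi_{j0}-1)$ and $\beta(\xi_{j0}+1)$, whose closed supports are disjoint.
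- **(F2)** If $i$ is live, so are all nodes of $\mathrm{Anc}(i)\cup\mathrm{Left}(i)$, and $A_j=1$ for $j\in\mathrm{Anc}(i)$. By (F1), each level therefore has at most two live nodes, and they are siblings.

**Lemma A.1 (Tree Function).** *For $0\le j\le3$,*
$$\|\nabla^jA_i\|\le C\sigma_{|i|}^{-j},\qquad\|\nabla^jh_k\|\le C\eta2^k\sigma_k^{-j}.$$
*Moreover, $\|\nabla h(u)\|\ge1/2$ whenever $u_o\le6\sigma_K$.*

*Proof.* Let $|i|=k$. Both $a_i$ and $A_i$ are products of $[0,1]$-valued factors, at most two for each level $k'\ge k$. The $j$th derivative of such a factor is at most $C\sigma_{k'}^{-j}$. The product rule and (6) bound the $j$th derivatives of $a_i$ and $A_i$ by $C\sigma_k^{-j}$. Those of $\psi_i$, and of $\Pi_k$ for $k<K$, are at most $C\eta2^k\sigma_k^{-j}$. With (F2), this proves the derivative bounds.

Let $D$ denote the gradient taken with the leaf factors $b_i$ held constant. At most one right leaf is live, so $\|\nabla h-Dh\|\le C\sigma_0\le1/10$.

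In $R_i$, the terms containing $\alpha(\xi_i)$ sum to
$$2V_{k-1}-\alpha(\xi_i)\big(2V_{k-1}-R_{i0}-\beta(\xi_{i0})R_{i1}\big),$$
and the bracket is nonnegative. So, by induction, $DR_i\ge0$ coordinatewise. Differentiating the recursion and dropping nonnegative terms gives
$$D_iR_o\ge a_i\big(b_i\varphi_{-400,6}'(\xi_i)+\varphi_{1,6}'(\xi_i)\big)\ge0.\tag{7}$$

*Case 1: $\|u_{\le k}\|\ge400\sigma_k$ for some $k$.* Take the largest such $k$. If $k<K$, then $\|u_{\le k}\|<400\sigma_{k+1}\le3200\sigma_k$. So, whether or not $k=K$, we have $\nabla\Pi_k=u_{\le k}/\|u_{\le k}\|$.

Let $\mathcal B=\{i:u_i>0,\ D_iR_o>0\}$. By (F2), a node of $\mathcal B$ is the root or a child of a live node, so each level has at most four of them. Each satisfies $\xi_i\le7$. By (6), the part of $u_{\le k}$ indexed by $\mathcal B$ has norm at most $168\sigma_k$.

For $i\notin\mathcal B$ with $|i|\le k$, no two of the terms $\partial_i\Pi_{k'}$ and $-D_iR_o$ have opposite signs. So $|D_ih|\ge|u_i|/\|u_{\le k}\|$, and
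$$\|Dh\|\ge\sqrt{1-(168/400)^2}\ge0.9.$$

*Case 2: there is no such $k$.* Then all $\xi_i>-400$. Also $\|u_{\le0}\|\le1/2$, so $b_i=1$ at every leaf. Starting at the root, we descend while maintaining $a_i=1$ and $\xi_i\le6$. Stop if $\xi_i\ge1$, if $i$ is a leaf, or if $\xi_{i1}\ge6$. Otherwise move to $i0$ if $\xi_{i0}\le6$, and to $i1$ if not.

At the final node, (7) gives $D_iR_o\ge1$. The gradient of $\Pi_{k'}$ vanishes unless $\|u_{\le k'}\|\ge399\sigma_{k'}$. So (6) gives $\sum_{k'}\partial_i\Pi_{k'}\le6\cdot12/399<0.2$. Hence $\|Dh\|\ge0.8$. ∎

**The gated chains.** Fix an integer $n\ge1$ and put $s=48n^2$. From now on, $k_0$ is the least integer with $\eta2^{k_0}\ge s$. For $j\ge0$ we then have
$$\sigma_{k_0+j}\ge s2^j\omega_j\ge1.\tag{8}$$
Let $c\le1/10$ be a positive absolute constant, fixed in Lemma A.3, and put $\tau_k=c\,\omega_{k-k_0}\sigma_k$.

Each left leaf $i$ receives a chain $w_i=(w_{i,0},\dots,w_{i,n})$. Put $\pi_0=\pi_n=1$ and $\pi_l=n^{-1/2}$ for $0<l<n$. Define
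$$\hat w_{i,l}=w_{i,l}/\pi_l,\qquad e_{i,l}=(\hat w_{i,l}-\hat w_{i,l-1})/\sqrt n\quad(1\le l\le n).$$
Then $\|e_i\|\le2\|w_i\|$.

Each level $k\in[k_0,K]$ receives a vector $t_k$ indexed by its nodes. Let $t_{k,i}$ be the entry at the level-$k$ ancestor of leaf $i$. With sums over these levels and over left leaves, define
$$\nu=s\,\varphi_{2,\infty}\Big(\frac{\|e\|}s\Big)+s\sum_k\omega_{k-k_0}\,\varphi_{2,\infty}\Big(\frac{\|t_k\|-\tau_k}s\Big),$$
$$d_i=7s+\sum_k\omega_{k-k_0}(\tau_k-t_{k,i})+\nu,\qquad\Gamma(w,t)=s^2\Big(\nu+\sum_i\frac{\|e_i\|^2}{2d_i}\Big).$$

**Lemma A.2 (Gates).** *We have $d_i\ge s+\|e\|$. The function $\Gamma$ is smooth, nonnegative and convex, with $\|\nabla^2\Gamma\|\le Cs$ and $\|\nabla^3\Gamma\|\le C$.*

*Proof.* Since $\varphi_{2,\infty}(\xi)\ge\xi-2$ and $\sum_{j\ge0}\omega_j\le2$, we get $d_i\ge7s-4s+\|e\|-2s$.

The function $\varphi_{2,\infty}$ is convex, nondecreasing, and zero on $(-\infty,1]$. So $\nu$ is convex, and each of its terms vanishes where the norm it contains is at most $s$. It follows that $\nu$ is smooth, and that $\|\nabla^j\nu\|$ and $\|\nabla^jd_i\|$ are at most $Cs^{1-j}$ for $1\le j\le3$.

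If $\nu$ is treated as an independent variable, then $\Gamma$ is jointly convex in $(e,t,\nu)$ wherever all $d_i>0$. This is because each fraction is a squared norm divided by an affine function. At the actual value of $\nu$,
$$\partial_\nu\Gamma=s^2\Big(1-\sum_i\frac{\|e_i\|^2}{2d_i^2}\Big)\ge0.$$
By the chain rule, $\nabla^2\Gamma$ is a positive semidefinite matrix plus $(\partial_\nu\Gamma)\nabla^2\nu\succeq0$. So $\Gamma$ is convex.

Let $\Lambda$ be the block diagonal matrix with blocks $d_i^{-1}I$. Then $\|\Lambda\|\le1/s$, and $\|\nabla^j\Lambda\|\le Cs^{1-j}/(s+\|e\|)^2$ for $1\le j\le3$. For $j=2,3$, the product rule gives
$$\|\nabla^j(e^\top\Lambda e)\|\le C\big(\|e\|^2\|\nabla^j\Lambda\|+\|e\|\|\nabla^{j-1}\Lambda\|+\|\nabla^{j-2}\Lambda\|\big)\le Cs^{1-j}.$$
Multiplying by $s^2$ proves the two bounds. ∎

**The unscaled instance.** The inner variable is $y=(u,w,t,z)$, where $z=(z_0,\dots,z_K)$. Let $S_\sigma(\zeta)=\alpha(\|\zeta\|/\sigma)\zeta$. This map is the identity on the ball of radius $\sigma$. It satisfies $\|S_\sigma\|\le2\sigma$ and $\|\nabla^jS_\sigma\|\le C\sigma^{1-j}$.

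Put $\tilde h_k=h_k$ for $k\ge1$. To obtain $\tilde h_0(u,w)$ from $h_0$, multiply the factor $b_{i'}$ of each right leaf $i'$ by the *delay factor* $\chi(2w_{i,n}/(c\sigma_0))$, where $i$ is the sibling of $i'$. Define the targets
$$\bar w_{i,0}=c\,S_1(u_{\le0})_i,\qquad\bar w_{i,l}=0\ \ (l\ge1),\qquad\bar t_k=\tau_k(A_i)_{|i|=k},\qquad\bar z_k=\eta\tilde h_k/\omega_k.$$
Then set
$$Q=\langle S_1(w),\bar w\rangle+\sum_{k=k_0}^K\langle S_{\sigma_k}(t_k),\bar t_k\rangle+\sum_{k=0}^KS_{\sigma_k}(z_k)\,\bar z_k,$$
$$G(y)=\tfrac12\|y\|^2-Q+\Gamma,\qquad F(y)=\eta\,\Pi_K(u)+\sum_{k=0}^K\omega_kz_k.$$
The outer objective is $F$, and the inner objective is $G(y)-\langle x,u\rangle$. Let $\bar\Phi$ be the resulting objective in (1).

We also allow $n=0$. In that case we take $k_0=1$ and delete $w$, $t$, $\Gamma$, and the delay factors. The arguments below then apply with the corresponding parts omitted.

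**Lemma A.3 (Regularity).** *For suitable $c$ and $c_0$,*
$$\|\nabla Q\|\le3\sigma_K,\qquad\|\nabla^2Q\|\le1/4,\qquad\|\nabla^3Q\|\le C.$$
*Consequently $\frac34I\preceq\nabla^2G\preceq C(1+n^2)I$ and $\|\nabla^3G\|\le C$. Also $\|\nabla F\|\le C$ and $\|\nabla^2F\|\le C(K+1)^22^{-K}$.*

*Proof.* If a target satisfies $\|\nabla^j\bar\zeta\|\le\mathsf a\sigma^{-j}$ for $0\le j\le3$, then $\|\nabla^j\langle S_\sigma(\zeta),\bar\zeta\rangle\|\le C\mathsf a\sigma^{1-j}$. Lemma A.1, (F1), and (8) give the following bounds.

| Block | $\sigma$ | $\mathsf a/\sigma$ | $\mathsf a/\sigma^2$ |
|---|---|---|---|
| $w$ | $1$ | $Cc$ | $Cc$ |
| $t_k$ | $\sigma_k$ | $Cc\,\omega_{k-k_0}$ | $Cc\,\omega_{k-k_0}$ |
| $z_k$ | $\sigma_k$ | $C_c\,\eta(k+1)^4$ | $C_c\,2^{-k}(k+1)^6$ |

Only the constant $C_c$ depends on $c$, through the delay factor. Choose $c$, and then $c_0$ in (5), so that $C\sum\mathsf a/\sigma\le1/4$. This bounds $\nabla^2Q$. It also bounds $\nabla Q$, since every $\sigma$ is at most $12\sigma_K$. The last column is summable, which bounds $\nabla^3Q$.

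The claims about $G$ follow from Lemma A.2. Those about $F$ follow from $\|\nabla\Pi_K\|\le1$ and $\|\nabla^2\Pi_K\|\le C/\sigma_K$. ∎

**Lemma A.4 (Inner Solution).** *Fix $u$, and let $y$ minimize $G$ over $(w,t,z)$. Then $F(y)=\eta h(u)$. Moreover, let $\theta\ge3/2$ and $X=96s/\theta$. If $n=0$ or $X\le1$, then $\mathcal N(\nabla^2G(y),\theta)=0$. Otherwise,*
$$\mathcal N(\nabla^2G(y),\theta)\le Cn^3\eta^{-1}X\log^6(2X).$$

*Proof.* We construct the minimizer. Let $(w,t)$ minimize
$$\tfrac12\|w-\bar w\|^2+\tfrac12\|t-\bar t\|^2+\Gamma(w,t).$$
By (F1), $\|\bar t_k\|\le\tau_k$, so $\Gamma(0,\bar t)=0$. Comparing with the point $(0,\bar t)$ and using $\|\bar w\|\le2c$, we get
$$\|w\|\le4c,\qquad\|e\|\le8c,\qquad\|t-\bar t\|\le2c.$$
Therefore $\nu$ vanishes near $(w,t)$, and the cutoffs $S$ applied to $w$ and $t_k$ are the identity there. If $i(k)$ denotes the level-$k$ ancestor of $i$, then
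$$\Big|d_i-7s-\sum_k\omega_{k-k_0}\tau_k(1-A_{i(k)})\Big|\le4c\le s.\tag{9}$$

*The delay factors equal one.* The delay factor of chain $i$ affects $\tilde h_0(u,\cdot)$ only if the right sibling of $i$ is live and $\|u_{\le0}\|<1$. In that case $J\doteq\bar w_{i,0}=cu_i\ge5c\sigma_0$. Also $d_i\le8s$, by (F2) and (9).

Dropping the index $i$, the vector $\hat w$ minimizes
$$\frac12\sum_l\pi_l^2\hat w_l^2-J\hat w_0+\frac{s^2}{2nd}\sum_{l\ge1}(\hat w_l-\hat w_{l-1})^2.$$
Taking absolute values does not increase this strictly convex function, so $\hat w\ge0$. Summing the optimality equations gives
$$\sum_l\pi_l^2\hat w_l=J,\qquad\frac{s^2}{nd}(\hat w_{l-1}-\hat w_l)=\sum_{l'\ge l}\pi_{l'}^2\hat w_{l'}\in[0,J].$$
So $\hat w$ is nonincreasing, and $\sum_l\pi_l^2<3$ implies $\hat w_0\ge J/3$. Also $\hat w_0-\hat w_n\le n^2dJ/s^2\le J/6$. Hence $w_{i,n}\ge J/6>c\sigma_0/2$, and the delay factor equals $1$ near $w$.

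It follows that $\tilde h_0=h_0$ and $\nabla_w\tilde h_0=0$ at $(u,w)$. Put $z_k=\bar z_k$. By the table in Lemma A.3, $|z_k|<\sigma_k$. The gradient of $G$ in $(w,t,z)$ therefore vanishes at our point, which is the minimizer by strong convexity. Substituting into $F$ gives $F(y)=\eta h(u)$.

*The spectrum.* If $n=0$, then $\nabla^2G\preceq\frac54I$ and we are done. Let $n\ge1$. Since $\nu$ vanishes locally, each $d_i$ is locally affine in $t$. Writing dots for directional derivatives,
$$\nabla^2\Gamma[\dot y,\dot y]=\sum_i\frac{s^2}{d_i}\Big\|\dot e_i-\frac{\dot d_i}{d_i}e_i\Big\|^2\le\sum_i\frac{8s^2}{d_i}\|\dot w_i\|^2+\frac{8\|e\|^2}{s}\|\dot t\|^2.$$
The last coefficient is at most $1/8$. Thus $\nabla^2G(y)$ is bounded above by $\frac{11}8I$ plus the diagonal matrix that equals $8s^2/d_i$ on chain $i$. Since $\theta-11/8\ge\theta/12$,
$$\mathcal N(\nabla^2G(y),\theta)\le(n+1)\,\#\{i:d_i<sX\}.$$
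This is zero when $X\le1$.

For $X>1$, take the least $j\ge0$ with $c2^j\omega_j^3\ge X$. Then $2^j\le CX\log^6(2X)$. Suppose $k_0+j\le K$. By (8) and (9), every chain with $A_{i(k_0+j)}=0$ has
$$d_i\ge\omega_j\tau_{k_0+j}\ge cs2^j\omega_j^3\ge sX.$$
By (F1), at most $2^{k_0+j}$ chains remain. If $k_0+j>K$, there are fewer than $2^{k_0+j}$ chains altogether. The claim follows from $2^{k_0}<2s/\eta$. ∎

**Lemma A.5 (Large Hypergradient).** *If $x_o=0$, then $\|\nabla\bar\Phi(x)\|\ge0.4\eta$. Also $\bar\Phi(0)-\inf\bar\Phi\le C\eta^22^K$.*

*Proof.* By Lemma A.4, $\bar\Phi(x)=\eta h(u^*(x))$. Optimality in $u$ reads $u^*=x+\nabla_uQ$, so $\|u^*-x\|\le3\sigma_K$. Let $H=\nabla^2G(y^*(x))$. Since $\Gamma$ does not depend on $u$, implicit differentiation and a Schur complement give
$$\nabla u^*(x)=(H^{-1})_{uu}\succeq(H_{uu})^{-1}\succeq\tfrac45I.$$
The first claim now follows from Lemma A.1.

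For the second, $h\ge-V_K$ everywhere. Moreover $h(u^*(0))\le\sum_k\Pi_k(u^*(0))\le C\sigma_K\le C\eta2^K$. ∎

Call the coordinates of $t$ and $z$ *public*, and all others *hidden*. Order the hidden coordinates of $y$ by listing the nodes in post-order and inserting $w_{i,0},\dots,w_{i,n}$ after each left leaf $i$. Give $x_i$ the same position as $u_i$. The root comes last, at a position $T_*\ge(n+1)2^{K-1}$. Let $\mathcal E_j$ be the subspace of pairs $(x,y)$ whose hidden coordinates vanish after position $j$.

**Lemma A.6 (Zero-Chain).** *The gradients of both objectives map $\mathcal E_j$ into $\mathcal E_{j+1}$. So does the inner objective's joint Hessian, evaluated at any point of $\mathcal E_j$. There is a point $y_{\rm in}$, supported on the public coordinates, with $\|y_{\rm in}-y^*(0)\|\le C\eta^3$.*

*Proof.* Suppose that a hidden coordinate of $y$, its predecessor, and all later ones vanish. We show that the partial derivatives of $F$ and $G$ in this coordinate vanish.

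First let the coordinate be $u_i$. Smooth functions of norms have zero partial derivative in a vanishing coordinate. The functions $\alpha$, $\beta$, $\varphi_{1,6}$, and the shifts used in $A_j$, have zero derivative at $0$. If $i$ is a left leaf, the derivative of $\bar w_{i,0}$ is multiplied by $S_1(w)_{i,0}=0$. Only the term containing $\varphi'_{-400,6}(\xi_i)$ remains. It has a factor that vanishes with the predecessor of $u_i$:

- at an internal node, the factor is $\beta(\xi_{i1})$;
- at a right leaf, it is the delay factor, or the sibling's $\beta$ if $n=0$;
- at a left leaf, the predecessor is some $j'\in\mathrm{Left}(i)$, and the factor is $\beta(\xi_{j'})$.

Next let the coordinate be $w_{i,l}$. Its target $\bar w_{i,l}$ is zero, and $\chi'(0)=0$. The function $\Gamma$ is even in each entry of $e$, and the entries involving $w_{i,l}$ vanish. So this partial derivative is zero as well.

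The term $\langle x,u\rangle$ couples only equal positions. This proves the claim about gradients. Differentiating it along $\mathcal E_j$ proves the claim about Hessians.

Finally, let $y_{\rm in}$ minimize $G$ subject to $u=0$. There $\bar w=0$, so the proof of Lemma A.4 gives $w=0$. By the argument above, only the first leaf's entry of $\nabla G(y_{\rm in})$ can be nonzero, and only the $z_0$ block contributes to it. Its size is at most $|\bar z_0|\,\|\nabla\bar z_0\|\le C\eta^3$. Strong convexity completes the proof. ∎

#### A.3.2 Main Result

**Proof of Theorem 5.1.** *Scaling.* Let $C_1$ bound the constants $C$ in Lemmas A.3 and A.5. For a small constant $c'>0$, set
$$B=\frac{2C_1\mu}\rho,\qquad\eta=\frac{7C_1\sqrt\epsilon}{M\kappa},\qquad n=\lfloor c'\min\{\sqrt\kappa,Y\}\rfloor.$$
Let $K$ be the largest integer with $MB\eta^22^K\le\Delta$. Then $2^K\asymp\kappa^3/\epsilon=O(\eta^{-3})$, whereas $2^{k_0}=O(\kappa^2/\sqrt\epsilon)$. So (5) and $k_0\le K$ hold for large $\kappa$, uniformly in $\epsilon\le1$. Define
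$$g(x,y)=\tfrac43\mu B^2G(y/B)-\tfrac L2\langle x,u\rangle,\qquad f(x,y)=\frac{MB}{C_1}F(y/B).$$
The starting points are $0$ and $By_{\rm in}$.

By Lemma A.3, Assumptions 4.1, 4.3 and 4.4 hold. For small $c'$ and large $\kappa$,
$$\|\nabla^2g\|\le\frac L2+\frac43\mu C_1(1+n^2)\le L,\qquad\|\nabla^2f\|\le\frac{M(K+1)^2}{B2^K}\le L,$$
so Assumption 4.2 holds too. By Lemma A.6, the initial inner distance is at most $1$.

We have $\Phi(x)=(MB/C_1)\,\bar\Phi(3\kappa x/(8B))$. By Lemma A.5, the initial gap is at most $\Delta$, and
$$x_o=0\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\frac{3M\kappa}{8C_1}\cdot0.4\eta>\sqrt\epsilon.\tag{10}$$

*Spectral decay.* The level $\frac43\mu\theta$ is at least $2\mu$ iff $\theta\ge3/2$. If $n=0$, no eigenvalue exceeds this level. If $n\ge1$, Assumption 4.5 allows $r(\kappa X/(128s))^p$ eigenvalues above it, where $X=96s/\theta\le64s$. Since $r\kappa^p\eta\asymp Z$, Lemma A.4 shows that the assumption holds whenever
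$$n^{2p+3}\sup_{1<X\le64s}X^{1-p}\log^6(2X)\le c''Z,$$
for a small constant $c''>0$. The left side is $O(n^{2p+3})$ if $p>1$, and $O(n^5\log^6(2n))$ if $p\le1$. Our choice of $n$ satisfies this condition when $c'$ is small.

*Resisting rotations.* For matrices $U,W$ with orthonormal columns, replace the instance by
$$f(U^\top x,W^\top y),\qquad g(U^\top x,W^\top y)+\tfrac\mu2\big(\|y\|^2-\|W^\top y\|^2\big).$$
This preserves all assumptions, since it only adds inner eigenvalues equal to $\mu$. The new objective in (1) is $\Phi(U^\top x)$.

Take a deterministic algorithm that makes fewer than $T_*$ calls, and treat its output as one further query. Work in sufficiently large finite dimensions. Fix the public columns of $W$ in advance, which determines the starting point.

When query $j$ arrives, choose the columns of $U$ and $W$ at position $j$ orthogonal to all earlier columns and to all vectors in queries $1,\dots,j$. The final matrices then map both the point and the direction of query $j$ into $\mathcal E_{j-1}$. By Lemma A.6, the answer depends only on columns already chosen. So all answers are consistent with the final instance.

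The output $x$ satisfies $(U^\top x)_o=0$. By (10), it is not $\epsilon$-stationary. Therefore
$$\mathcal T_{p,r}(\kappa,\epsilon)\ge T_*\ge(n+1)2^{K-1}=\Omega\Big(\frac{\kappa^3}\epsilon\min\{\sqrt\kappa,\ 1+Y\}\Big).\qquad∎$$
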